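\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\def\bbC{\mathbb{C}}
\def\bbR{\mathbb{R}}
\def\scrH{\mathscr{H}}
\def\scrR{\mathscr{R}}
\def\cM{{\cal M}}
\def\cR{{\cal R}}
\def\cU{{\cal U}}
\def\cV{{\cal V}}
\def\one{\mathbf{1}}
\def\bi{\mathbf{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\F}{F}
\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\T}{T}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\title{LOCG Acceleration Can Slow Down the NPDo Approach:\\ the Sharp Exponent $1-2/m$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Wang, and Yang block-diagonalize an $m$-mode tensor by an alternating polar iteration, NPDo, and by a variant accelerated with the locally optimal conjugate gradient (LOCG) technique. We determine how much \emph{slower} the accelerated variant can be. Let $\varrho$ be the asymptotic convergence factor of plain NPDo at a nondegenerate local maximizer with positive definite multipliers, and let $d$ be the dimension of the problem. Under the sufficient-increase assumption of those authors, and for every block structure, each late accelerated step removes at least a fraction of order $(1-\varrho)d^{-(1-2/m)}$ of the remaining error. For every $m\ge3$ this order is attained, with the inner iteration run to convergence, on open sets of real Tucker problems and of initial guesses. The worst-case slowdown is therefore bounded for matrices and of order $d^{1/3}$ for three modes. The construction also gives open sets on which the plain factor is arbitrarily close to $0$ and the accelerated factor is arbitrarily close to $1$.
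\end{abstract}

\section{Introduction}\label{sec:intro}
Let $B$ be a real or complex $n_1\times\cdots\times n_m$ tensor, $m\ge2$. For each mode $\ell$, let $P_\ell=[P_{\ell1},\ldots,P_{\ell t}]$ be an $n_\ell\times k_\ell$ matrix with orthonormal columns, cut into $t$ blocks of prescribed widths. Principal tensor block-diagonalization \cite{lwy} is the problem of maximizing
\begin{equation}\label{eq:f}
f(P)=\sum_{s=1}^t\big\|B\times_1P_{1s}^{\HH}\cdots\times_mP_{ms}^{\HH}\big\|_{\F}^2,
\qquad P=(P_1,\ldots,P_m).
\end{equation}
The case $t=1$ is the Tucker problem. Let $\scrH_\ell(P)$ be the Euclidean gradient of $f$ in $P_\ell$, and let $\scrR_\ell=\scrH_\ell-P_\ell\sym(P_\ell^{\HH}\scrH_\ell)$. Li, Wang, and Yang propose two methods.
\begin{itemize}
\item \emph{NPDo} \cite[Algorithm~3.1]{lwy}. One step visits $\ell=1,\ldots,m$ in turn and replaces $P_\ell$ by the orthonormal polar factor of $\scrH_\ell$, evaluated at the newest factors.
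\item \emph{accNPDo} \cite[Algorithm~3.2]{lwy}. Step $j$ confines the columns of each $P_\ell$ to
\begin{equation}\label{eq:space}
\cR\big([P_\ell^{(j)},\ \scrR_\ell(P^{(j)}),\ P_\ell^{(j-1)}]\big),
\end{equation}
the last block being absent for $j=0$. It then runs NPDo on this reduced problem, starting from $P^{(j)}$. We call accNPDo \emph{exact} if $P^{(j+1)}$ is the limit of the inner iteration.
\end{itemize}
They prove that NPDo never decreases $f$, and that an accumulation point at which all $\scrH_\ell$ have full column rank is stationary \cite[Theorem~4.1]{lwy}. For accNPDo they prove stationarity \cite[Theorem~4.2]{lwy} assuming that, for some $c>0$,
\begin{equation}\label{eq:suff}
f(P^{(j+1)})-f(P^{(j)})\ge c\max_\ell\eta_\ell(P^{(j)}),
\qquad \eta_\ell:=\|\scrH_\ell\|_{\tr}-\Re\tr(P_\ell^{\HH}\scrH_\ell).
\end{equation}
(The explicit formula for $\scrH_\ell$ in \cite{lwy} omits a factor $2$, which only rescales $c$.) In their experiments accNPDo needs far fewer steps than NPDo, but no comparison of rates is proved. The spaces \eqref{eq:space} contain each single-mode update of $P^{(j)}$, yet they need not contain the result of a whole NPDo step. We ask what comparison can be proved.

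The function $f$ is unchanged when a block $P_{\ell s}$ is multiplied on the right by a unitary (in the real case, orthogonal) matrix. We work on the quotient manifold $\cM$ and denote its real dimension by $d$. Convergence always means convergence in $\cM$. A local maximizer $P_*$ is \emph{regular} if the Hessian of $f$ on $\cM$ is negative definite there and $\Lambda_\ell:=P_{*\ell}^{\HH}\scrH_\ell(P_*)\succ0$ for all $\ell$. For a sequence converging to $P_*$, put
$$
\delta_j=f(P_*)-f(P^{(j)}),
$$
and call $\limsup_j\delta_j^{1/j}$ its \emph{factor}. Let $\varrho$ be the supremum of the factors of all NPDo runs converging to $P_*$. If a run of accNPDo has factor $\hat\varrho$, its \emph{slowdown} is $(1-\varrho)/(1-\hat\varrho)$. For factors near $1$, this is essentially the ratio of the numbers of steps per digit.

{\bf Contributions.}
All statements concern regular local maximizers.
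\begin{enumerate}
\item Under \eqref{eq:suff}, the slowdown is at most $80m^2d^{1-2/m}/c$, for every block structure, real or complex (Theorem~\ref{thm:upper}).
\item For each $m\ge3$ and arbitrarily large $d$, exact accNPDo has slowdown at least $d^{1-2/m}/C_m$ on an open set of real Tucker problems, although it satisfies \eqref{eq:suff} with $c=1$. The slow runs start from an open set of initial guesses, and every step after the first is slow (Theorem~\ref{thm:lower}(a)).
\item In the same setting one can have $\varrho$ arbitrarily close to $0$ and $\hat\varrho$ arbitrarily close to $1$ (Theorem~\ref{thm:lower}(b)).
\end{enumerate}
Thus, for $m\ge3$, no bound on $\hat\varrho$ below $1$ follows from $\varrho$ alone, and the necessary dependence on the dimension is determined up to a constant.

Section~\ref{sec:sector} collects facts on matrices whose numerical range lies in a sector. Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:lower} constructs the examples and discusses earlier work, and Section~\ref{sec:concl} concludes.

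{\bf Notation.}
$\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_{\tr}$ the trace norm, and $\|x\|_H^2=x^{\T}Hx$. We write $\cR(X)$ for the column space, $\spr(X)$ for the spectral radius, $\sym(X)=(X+X^{\HH})/2$, and $\one$ for a vector of ones. Finally,
$$
\gamma_m=1-2/m,\qquad \Sigma_\gamma=\{0\}\cup\{z\in\bbC:|\arg z|\le\gamma\pi/2\}.
$$

\section{Sectorial Matrices}\label{sec:sector}
The exponent $\gamma_m$ comes from the isoperimetric inequality for $m$-gons, which we use in its Fourier form \cite{scho}.

\begin{lemma}\label{lm:polygon}
For $w_2,\ldots,w_m\in\bbC^d$ let $Q=\sum_{2\le i\le\ell\le m}w_\ell^{\HH}w_i$.
\begin{enumerate}
\item[{\rm(a)}] $Q\in\Sigma_{\gamma_m}$ and $2\Re Q=\sum_\ell\|w_\ell\|^2+\|\sum_\ell w_\ell\|^2$.
\item[{\rm(b)}] Let $m\ge3$. Nonzero values of $Q$ on the boundary of $\Sigma_{\gamma_m}$ occur, already for $d=1$, and they occur only when $\sum_\ell w_\ell\ne0$.
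\end{enumerate}
\end{lemma}

\begin{proof}
The formula for $\Re Q$ follows by expansion. Put $z_0=0$ and $z_r=w_2+\cdots+w_{r+1}$ for $1\le r<m$. Write $z_r=\sum_{s=0}^{m-1}\omega^{rs}\hat z_s$ with $\omega=e^{2\pi{\rm i}/m}$. With indices modulo $m$,
$$
Q=\sum_{r=0}^{m-1}(z_r-z_{r-1})^{\HH}z_r=m\sum_{s=1}^{m-1}(1-\omega^s)\|\hat z_s\|^2 .
$$
Since $\arg(1-\omega^s)=\pi s/m-\pi/2$, item (a) follows. A nonzero boundary value arises exactly when the last sum has a single nonzero term, with $s=1$ or $s=m-1$. Then $\sum_\ell w_\ell=z_{m-1}-z_0\ne0$. An example is $z_r=\omega^r-1$.
\end{proof}

The next lemma uses the theorem of Crouzeix and Palencia \cite{crpa}: if $\varphi$ is holomorphic near the numerical range of $Z$, then $\|\varphi(Z)\|$ is at most $1+\sqrt2$ times the maximum of $|\varphi|$ on that range.

\begin{lemma}\label{lm:norm}
If the numerical range of $Z\in\bbC^{d\times d}$ lies in $\Sigma_\gamma$, where $0\le\gamma<1$, then $\|Z\|\le10\,d^\gamma\spr(Z)$.
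\end{lemma}

\begin{proof}
For $\gamma=0$ the matrix is Hermitian. Let $\gamma>0$ and $p=1/\gamma$. After adding an arbitrarily small multiple of $I$, we may assume that the numerical range lies in the interior of $\Sigma_\gamma$. Let $\mu_1,\ldots,\mu_d$ be the eigenvalues, and define on that interior
$$
\psi(z)=\prod_{i=1}^d\frac{z^p-\mu_i^p}{z^p+\bar\mu_i^p},\qquad \varphi(z)=z\,(1-\psi(z)).
$$
The characteristic polynomial of $Z$ divides $\psi$, so $\varphi(Z)=Z$. Every factor of $\psi$ has modulus at most $1$. Put $R=(2d)^\gamma\spr(Z)$. For $|z|\le R$ we have $|\varphi(z)|\le2R$. For $|z|\ge R$,
$$
|1-\psi(z)|\le\sum_i\frac{2\Re\mu_i^p}{|z^p+\bar\mu_i^p|}\le\frac{4d\spr(Z)^p}{|z|^p}=2\Big(\frac R{|z|}\Big)^p,
$$
and again $|\varphi(z)|\le2R$. Hence $\|Z\|\le2(1+\sqrt2)R\le10\,d^\gamma\spr(Z)$.
\end{proof}

\begin{lemma}\label{lm:product}
Let $0\preceq K_\ell\preceq I_d$ and $T_\ell=I-K_\ell$ for $1\le\ell\le m$. If $r:=\spr(T_m\cdots T_1)<1$, then
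$$
\lambda:=\lambda_{\min}(K_1+\cdots+K_m)\ge\frac{1-r}{40\,m\,d^{\gamma_m}}.
$$
\end{lemma}

\begin{proof}
The matrix $X=T_1^{1/2}T_m\cdots T_2T_1^{1/2}$ has spectral radius $r$. Given $w\in\bbC^d$, put $e_1=T_1^{1/2}w$, and for $\ell\ge2$ put $e_\ell=T_\ell e_{\ell-1}$ and $w_\ell=K_\ell e_{\ell-1}$. Then
\begin{equation}\label{eq:IX}
(I-X)w=K_1w+T_1^{1/2}\sum_{\ell\ge2}K_\ell e_{\ell-1}.
\end{equation}
Because $e_1=e_\ell+w_2+\cdots+w_\ell$, we obtain
$$
w^{\HH}(I-X)w=w^{\HH}K_1w+\sum_{\ell\ge2}e_\ell^{\HH}w_\ell+\bar Q,
$$
with $Q$ as in Lemma~\ref{lm:polygon}. Here $e_\ell^{\HH}w_\ell\ge0$, since $T_\ell K_\ell\succeq0$. So $w^{\HH}(I-X)w\in\Sigma_{\gamma_m}$, and
\begin{equation}\label{eq:re}
2\Re\,w^{\HH}(I-X)w\ge w^{\HH}K_1w+\sum_{\ell\ge2}e_{\ell-1}^{\HH}K_\ell e_{\ell-1}.
\end{equation}
The numerical range of $Z=(I-X)^{-1}$ lies in the same sector. Lemma~\ref{lm:norm} gives $\|Z\|\le10\,d^{\gamma_m}/(1-r)$.

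Take a unit vector $v$ with $\sum_\ell v^{\HH}K_\ell v=\lambda$, and let $w=Zv$ and $\tilde v=T_1^{1/2}v$. From $\|v-\tilde v\|^2\le v^{\HH}K_1v$ we get
$\tilde v^{\HH}K_\ell\tilde v\le2v^{\HH}K_\ell v+2v^{\HH}K_1v$.
Multiply \eqref{eq:IX} by $v^{\HH}$, and apply the Cauchy--Schwarz inequality and \eqref{eq:re}:
$$
1\le\Big(v^{\HH}K_1v+\sum_{\ell\ge2}\tilde v^{\HH}K_\ell\tilde v\Big)\cdot2\Re\,w^{\HH}v\le4m\lambda\|Z\|.\qedhere
$$
\end{proof}

\section{An Upper Bound on the Slowdown}\label{sec:upper}
Let $P_*$ be regular. In a chart of $\cM$ centered at $P_*$, write $f(P_*)-f=a(z,z)+O(\|z\|^3)$. The form $a$ is an inner product on the tangent space.

\begin{lemma}\label{lm:linear}
The NPDo update of mode $\ell$ is a smooth map near $P_*$ in $\cM$ and fixes $P_*$. Denote its derivative there by $T_\ell=I-K_\ell$.
\begin{enumerate}
\item[{\rm(a)}] With respect to $a$, each $K_\ell$ is self-adjoint, $0\preceq K_\ell\preceq I$, and $\sum_\ell K_\ell\succ0$.
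\item[{\rm(b)}] $\eta_\ell=a(z,K_\ell z)+O(\|z\|^3)$.
\item[{\rm(c)}] NPDo converges to $P_*$ from all nearby points, and $\varrho=\spr(T_m\cdots T_1)^2<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\scrH_\ell(P_*)=P_{*\ell}\Lambda_\ell$ with $\Lambda_\ell\succ0$. The polar factor is smooth at matrices of full column rank and commutes with unitary right multiplication. This proves the first assertion.

As a function of $P_\ell$ alone, $f$ is a positive semidefinite quadratic form $b_\ell$. If $\widehat P$ differs from $P$ only by $Y=\widehat P_\ell-P_\ell$, then
$$
\Re\tr(Y^{\HH}\scrH_\ell(P))=f(\widehat P)-f(P)-b_\ell(Y,Y).
$$
The update maximizes this expression over $\widehat P_\ell$, and the maximum is $\eta_\ell(P)$. For $P=P_*$ the expression equals $-\frac12\tr(Y\Lambda_\ell Y^{\HH})$, so the maximum is nondegenerate.

Work for the moment in a product chart of the Stiefel manifolds. There $a$ is semidefinite, and its kernel consists of the directions removed in $\cM$. By the implicit function theorem, the update is $z\mapsto z+h+O(\|z\|^2)$, where
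\begin{equation}\label{eq:prox}
h=-K_\ell z\quad\mbox{minimizes}\quad a(z+h,z+h)+b_\ell(h,h)
\end{equation}
over the tangent space of mode $\ell$. Here $b_\ell$ is taken at $P_*$, and $a+b_\ell$ is positive definite on that space. Thus $(a+b_\ell)(K_\ell z,h')=a(z,h')$ for every $h'$ in it. In particular $K_\ell$ vanishes on the kernel of $a$, and
$$
a(z',K_\ell z)=(a+b_\ell)(K_\ell z',K_\ell z).
$$
So on the quotient $K_\ell$ is self-adjoint and $K_\ell\succeq K_\ell^2$, which means $0\preceq K_\ell\preceq I$. If $a(z,K_\ell z)=0$ for all $\ell$, then $a(z,\cdot)$ vanishes on every mode, so $z=0$ in the quotient. This proves (a). The minimum in \eqref{eq:prox} is $a(z,z)-a(z,K_\ell z)$, which proves (b).

Each $T_\ell$ strictly shortens every vector that it does not fix, and no nonzero vector is fixed by all of them. Hence $\spr(T_m\cdots T_1)<1$. A fixed point at which the derivative has spectral radius $r<1$ attracts all nearby points, and the supremum of $\limsup\|z^{(j)}\|^{1/j}$ over the runs converging to it is $r$ \cite[10.1.3 and 10.1.4]{orrh}. This gives (c).
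\end{proof}

\begin{theorem}\label{thm:upper}
Let $P_*$ be a regular local maximizer of \eqref{eq:f}, for any $m\ge2$ and any block structure, real or complex. If $P^{(j)}\to P_*$, all $\delta_j>0$, and \eqref{eq:suff} holds, then
$$
\limsup_{j\to\infty}\frac{\delta_{j+1}}{\delta_j}\le1-\frac{c\,(1-\varrho)}{80\,m^2\,d^{1-2/m}}.
$$
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lm:product} in an $a$-orthonormal basis. Since $1-\sqrt\varrho\ge(1-\varrho)/2$, we get $\lambda\ge(1-\varrho)/(80md^{\gamma_m})$. By \eqref{eq:suff} and Lemma~\ref{lm:linear}(b),
$$
\delta_j-\delta_{j+1}\ge\frac cm\sum_\ell\eta_\ell(P^{(j)})\ge\frac cm\,(\lambda-o(1))\,\delta_j.\qedhere
$$
\end{proof}

\section{Tensors that Attain the Bound}\label{sec:lower}
In this section $m\ge3$, $t=1$, tensors are real, $k\ge4$ is even, and
\begin{equation}\label{eq:format}
(k_1,\ldots,k_m)=(1,k,\ldots,k),\qquad (n_1,\ldots,n_m)=\big((m-1)k+1,\,k+1,\ldots,k+1\big).
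\end{equation}
Thus $d=2(m-1)k$. We call a regular local maximizer $P_*$ \emph{$\epsilon$-slow} if there is an open set of initial guesses, with $P_*$ in its closure, from each of which the following hold: both NPDo and exact accNPDo converge to $P_*$, and the latter satisfies \eqref{eq:suff} with $c=1$ and
$$
\delta_{j+1}\ge(1-\epsilon)\,\delta_j>0\qquad\mbox{for all $j\ge1$}.
$$

\begin{theorem}\label{thm:lower}
For each $m\ge3$ there is a constant $C_m$ with the following properties.
\begin{enumerate}
\item[{\rm(a)}] For every even $k\ge4$, each tensor in some nonempty open set of format \eqref{eq:format} has an $\epsilon$-slow regular local maximizer with
$$
\epsilon\le C_m\,(1-\varrho)\,d^{-(1-2/m)}.
$$
\item[{\rm(b)}] For every $\varrho_0\in(0,1)$ there is $\gamma>0$ such that, for every sufficiently large even $k$, each tensor in some nonempty open set of format \eqref{eq:format} has an $\epsilon$-slow regular local maximizer with
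$$
\varrho<\varrho_0,\qquad \epsilon\le C_m\,d^{-\gamma}.
$$
\end{enumerate}
\end{theorem}

We first build an ill-conditioned Hessian on which block Gauss--Seidel is nevertheless asymptotically fast. In format \eqref{eq:format}, accNPDo will optimize fully over modes $2,\ldots,m$ and act on mode $1$ like conjugate gradients with a wrong first direction. A conserved quantity then keeps it at the speed of steepest descent.

\subsection{The Hessian}
For $0\le s\le1$, let $G_s=(1-s)I_{m-1}+s\one\one^{\T}$, with rows indexed by the modes $2,\ldots,m$. Let $M_s$ be its lower triangular part, including the diagonal, so that $\sym(M_s)=(I+G_s)/2$. Put
$$
D_\tau=\begin{bmatrix}1&\tau\\-\tau&1\end{bmatrix}.
$$
Congruence by a plane rotation leaves $D_\tau$ unchanged. A real matrix $M$ with $\sym(M)\succ0$ is congruent to $I$ plus a skew-symmetric matrix. By the real Schur form, it is therefore congruent to a direct sum of blocks $D_\tau$, $\tau\ge0$, and possibly one block $[1]$. The largest $\tau$ that occurs is the maximum of $|\Im(y^{\HH}My)|/\Re(y^{\HH}My)$ over complex $y\ne0$.

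\begin{lemma}\label{lm:block}
There is $\theta>0$, depending only on $m$, such that for each $0\le\tau<\cot(\pi/m)$ there are $s\in[0,1)$ with $s\le2\tau$ and a real nonsingular $X$ satisfying
$$
X^{\T}M_sX=D_\tau\oplus(I+\Omega),\qquad \Omega^{\T}=-\Omega,\quad\|\Omega\|\le\tau,
$$
whose first column $\xi$ has $\xi^{\T}G_s\xi\ge\theta$. For $m=3$ the second summand is absent.
\end{lemma}

\begin{proof}
Let $\tau(s)$ be the largest parameter in the canonical form of $M_s$. It is continuous, $\tau(0)=0$, and $\tau(1)=\cot(\pi/m)$ by Lemma~\ref{lm:polygon}. The test vector $(1,{\rm i},0,\ldots,0)^{\T}$ shows that $\tau(s)\ge s/2$. Choose $s$ with $\tau(s)=\tau$, and take $X$ from the canonical form.

The pairs $(s,y)\in[0,1]\times\bbC^{m-1}$ with $y^{\HH}M_sy=2+2{\rm i}\tau(s)$ form a compact set. On it $y^{\HH}G_sy>0$: for $s<1$ because $G_s\succ0$, and for $s=1$ by Lemma~\ref{lm:polygon}(b). Let $2\theta$ be the minimum. The first two columns of $X$ give such a pair, with $y=\xi_1+{\rm i}\xi_2$. So $\xi_1^{\T}G_s\xi_1+\xi_2^{\T}G_s\xi_2\ge2\theta$. If necessary, replace $(\xi_1,\xi_2)$ by $(\xi_2,-\xi_1)$.
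\end{proof}

\begin{lemma}\label{lm:S}
Let $N\ge1$, $0<\gamma\le\gamma_m$, and $\alpha=\gamma\pi/2$. There are $s_1,\ldots,s_N\in[0,1)$, with $\bar s:=\max_is_i\le2\tan\alpha$, such that $G=\bigoplus_iG_{s_i}$ and $M=\bigoplus_iM_{s_i}$ have the following property. For each
\begin{equation}\label{eq:kappa}
0<\kappa<(1-\bar s)\,2^{-\gamma}\cos\alpha
\end{equation}
there is a real symmetric $S$ such that $G^{-1}S$ has simple eigenvalues and
\begin{equation}\label{eq:S}
0\prec S\prec G,\qquad \spr(I-M^{-1}S)^2<1-\kappa\cos^2\alpha,\qquad \lambda_{\min}(G^{-1}S)<\frac\kappa{\theta N^\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
Let $J$ be the lower shift matrix of order $n=2N$, and let $Z=(I-J)^{-\gamma}$. This is a triangular Toeplitz matrix with unit diagonal, and
$$
\zeta^{\HH}Z\zeta=\frac1{2\pi}\int_0^{2\pi}(1-e^{{\rm i}\phi})^{-\gamma}\Big|\sum_r\zeta_re^{{\rm i}r\phi}\Big|^2d\phi .
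$$
For $0<\phi<2\pi$, the symbol has argument in $(-\alpha,\alpha)$ and modulus at least $2^{-\gamma}$. Hence $\sym(Z)\succeq2^{-\gamma}\cos\alpha\,I$, and
$$
Z=V^{\T}\Big(\bigoplus_{i=1}^ND_{\tau_i}\Big)V,\qquad0\le\tau_i<\tan\alpha\le\cot(\pi/m),
$$
for a real nonsingular $V$. By plane rotations we arrange that $V\one=(\beta_1,0,\ldots,\beta_N,0)^{\T}$. The number $\one^{\T}Z\one$ is the coefficient of $z^{n-1}$ in $(1-z)^{-\gamma-2}$. Using $1+\gamma/i\ge(1+1/i)^\gamma$, we find
\begin{equation}\label{eq:ones}
\sum_i\beta_i^2=\one^{\T}Z\one=n\prod_{i=2}^n\Big(1+\frac\gamma i\Big)\ge n\Big(\frac{n+1}2\Big)^\gamma>nN^\gamma .
\end{equation}

Apply Lemma~\ref{lm:block} to each $\tau_i$ to get $s_i$ and $X_i$. Permute the columns of $\bigoplus_iX_i$ so that the first two columns of every $X_i$ come first, and multiply on the right by $V\oplus I$. The resulting matrix $X$ satisfies
$$
X^{\T}MX=Z\oplus(I+\Omega),\qquad\Omega^{\T}=-\Omega,\quad\|\Omega\|\le\tan\alpha .
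$$
Set $S=\kappa(XX^{\T})^{-1}$, so that $X^{\T}SX=\kappa I$. We check the three parts of \eqref{eq:S}.

First, $G\succeq(1-\bar s)I$ implies $G\succeq(1-\bar s)\sym(M)$. So $X^{\T}GX\succ\kappa I$ by \eqref{eq:kappa}.

Second, $M^{-1}S$ is similar to $\kappa\,(Z\oplus(I+\Omega))^{-1}$. Its eigenvalues have the form $\kappa/(1+{\rm i}\tau)$ with $|\tau|\le\tan\alpha$, and
$$
\Big|1-\frac\kappa{1+{\rm i}\tau}\Big|^2=1-\frac{\kappa(2-\kappa)}{1+\tau^2}<1-\kappa\cos^2\alpha .
$$

Third, $y=X\binom{\one}{0}$ has $y^{\T}Sy=\kappa n$ and $y^{\T}Gy\ge\theta\sum_i\beta_i^2$, so \eqref{eq:ones} applies.

All inequalities in \eqref{eq:S} are strict. They survive a small perturbation of $S$ that makes the eigenvalues simple.
\end{proof}

\subsection{A Conserved Quantity of LOCG}
Let $H\succ0$ be real, with condition number $\chi$. A \emph{state} is a pair $(x,p)$ of nonzero vectors with $x^{\T}Hp=0$. A line that misses the origin determines a state, consisting of its point of least $H$-norm and its direction. Define
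\begin{equation}\label{eq:step}
g=Hx,\qquad\beta=\frac{g^{\T}Hp}{p^{\T}Hp},\qquad u=\frac{\beta p-g}{\|g\|^2},\qquad x^+=x+\frac u{\|u\|_H^2}.
\end{equation}
Use coordinates in an orthonormal eigenbasis of $H$, with eigenvalues $\mu_1,\mu_2,\ldots$ in any order, and suppose that $\mu_i\ne\mu_1$ for $i\ge3$. Let $\Pi$ project onto the first two coordinates. With $\omega_i=x_1u_i-x_iu_1$, put
\begin{equation}\label{eq:WI}
W=\mu_1\mu_2\,\omega_2^2,\qquad
\Psi=W+(\mu_1-\mu_2)\Big[\sum_{i\ge3}\frac{\mu_1\mu_i\,\omega_i^2}{\mu_1-\mu_i}-\|x\|_H^2u_1^2-x_1u_1\Big].
\end{equation}
Both are smooth functions of the state, and both are unchanged when $x$ or $p$ is rescaled.

\begin{lemma}\label{lm:cg}
\begin{enumerate}
\item[{\rm(a)}] $x^+$ minimizes $\|\cdot\|_H$ on $x+\cR([g,p])$, and
$$\|x\|_H^2-\|x^+\|_H^2=\|x^+-x\|_H^2=\|u\|_H^{-2}\ge\|x\|_H^2/\chi.$$
\item[{\rm(b)}] If $W>0$, then $\|x^+\|_H^2\ge(1-1/W)\|x\|_H^2$ and $\|\Pi u\|_H^2\ge(W/\chi)\|u\|_H^2$.
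\item[{\rm(c)}] If $x^+\ne0$, then $(x^+,u)$ is a state and $\Psi(x^+,u)=\Psi(x,p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $g^{\T}p=0$, $g^{\T}u=-1$, and $u^{\T}Hp=0$. So $g^+=Hx^+$ is orthogonal to $u$ and $p$, and hence to $g$. This gives the optimality and the equalities in (a). The decrease is at least that of a line search along $g$, which is $\|g\|^4/g^{\T}Hg\ge\|x\|_H^2/\chi$.

$W$ is the Gram determinant of $\Pi x$ and $\Pi u$ in the $H$-inner product. Thus $W\le\|x\|_H^2\|\Pi u\|_H^2\le\|x\|_H^2\|u\|_H^2$, and (b) follows from (a).

For (c), let $\Delta=\|u\|_H^{-2}$. The coefficient $\beta$ of the new state is $\Delta\,(g^+)^{\T}Hu=(g^+)^{\T}(g^+-g)=\|g^+\|^2$. So the new vector $u$ is $u-\tau g^+$, with $\tau=\|g^+\|^{-2}$. Regard $\Psi$ as a function of $(x,u)$, and change one argument at a time.

Replacing $x$ by $x+\Delta u$ preserves every $\omega_i$. It lowers $\|x\|_H^2$ by $\Delta$ and raises $x_1u_1$ by $\Delta u_1^2$. So it preserves $\Psi$.

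Now write $x$ for $x^+$, and let $e=\|x\|_H^2$. Replacing $u$ by $u-\tau Hx$ adds $\tau(\mu_1-\mu_i)x_1x_i$ to $\omega_i$. The change in $\Psi$ is $(\mu_1-\mu_2)\mu_1$ times
$$
\sum_{i\ge1}\mu_i\big[2\tau x_1x_i\omega_i+\tau^2(\mu_1-\mu_i)x_1^2x_i^2\big]+2\tau e\,x_1u_1-\tau^2e\,\mu_1x_1^2+\tau x_1^2 .
$$
Since $x^{\T}Hu=0$, we have $\sum_i\mu_ix_i\omega_i=-eu_1$. Also $\sum_i\mu_i(\mu_1-\mu_i)x_i^2=\mu_1e-1/\tau$. The displayed expression therefore vanishes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
{\bf Step 1: parameters.}
Write $k=2N+2$ and apply Lemma~\ref{lm:S}.
\begin{itemize}
\item For (a), take $\gamma=\gamma_m$ and any $\kappa\le\theta/200$ satisfying \eqref{eq:kappa}.
\item For (b), take $\gamma$ so small that some $\kappa<(1-2\tan\alpha)2^{-\gamma}\cos\alpha$ has $\kappa\cos^2\alpha>1-\varrho_0$. Then let $N$ be so large that $\theta N^\gamma\ge200$.
\end{itemize}
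In both cases $h_1:=\lambda_{\min}(G^{-1}S)<\kappa/(\theta N^\gamma)\le1/200$. We shall construct an open set of tensors, each having a regular local maximizer that
\begin{equation}\label{eq:goal}
\mbox{is $100h_1$-slow and has }\varrho<1-\kappa\cos^2\alpha .
\end{equation}
Since $N\ge d/(8m)$, and $\cos\alpha=\sin(\pi/m)$ in case (a), this proves the theorem with $C_m=800m/(\theta\sin^2(\pi/m))$.

Choose distinct $h_2,\ldots,h_m\in(3/4,1)$ outside the spectrum of $G^{-1}S$, with $(1-h_\ell)^2<1-\kappa\cos^2\alpha$. Append the block $G_0=M_0=I_{m-1}$ to $G$ and $M$, and the block $\diag(h_2,\ldots,h_m)$ to $S$. Then replace each of the three matrices by the direct sum of two copies of itself, keeping the names. Now \eqref{eq:S} still holds, and $G=\bigoplus_{i=1}^kG_{s_i}$ has rows indexed by the pairs $(\ell,i)$ with $2\le\ell\le m$ and $1\le i\le k$. Define
$$
F=(G-S)^{1/2},\qquad A_0=\begin{bmatrix}I&-F\\-F&G\end{bmatrix}\succ0 .
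$$
This matrix acts on $z=(x,y)$. The vector $x$ will belong to mode $1$, and $y_\ell=(y_{\ell i})_{i=1}^k$ to mode $\ell$. Minimizing $z^{\T}A_0z$ over $x,y_2,\ldots,y_m$ in turn sends $(x,y)$ to $(Fy,\,y-M^{-1}Sy)$. So the block Gauss--Seidel matrix of $A_0$ has squared spectral radius less than $1-\kappa\cos^2\alpha$.

For symmetric $A$ near $A_0$, put
$$
Y=-A_{yy}^{-1}A_{yx},\qquad H=A_{xx}+A_{xy}Y .
$$
At $A_0$ we have $Y=G^{-1}F$, and $H=I-FG^{-1}F$ is similar to $G^{-1}S$. Each of $h_1,\ldots,h_m$ is then an eigenvalue of multiplicity exactly two. Call its eigenspace $\cV_\ell$. For $\ell\ge2$, this is the plane of the two appended coordinates of mode $\ell$, on which $G=I$ and $F=Y=\sqrt{1-h_\ell}\,I$.

For $A$ near $A_0$, each $\cV_\ell$ continues to an invariant plane of $H$. Let $\Pi_\ell$, $W_\ell$, $\Psi_\ell$ be the corresponding projector and functions \eqref{eq:WI}. The function $W_1$ will keep the iteration slow. The functions $W_2,\ldots,W_m$ will keep the spaces \eqref{eq:space} of the other modes full.

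\medskip
{\bf Step 2: a slow state.}
Let $A=A_0$, and let $v_\ell,v_\ell'$ be an orthonormal basis of $\cV_\ell$. For small $\varepsilon>0$, define
$$
g=v_1+v_2+\varepsilon\sum_{\ell\ge3}v_\ell,\qquad
p=v_2-v_1+h_1^{-1/2}v_1'+\varepsilon\sum_{\ell\ge2}v_\ell',\qquad x=H^{-1}g .
$$
Then $g^{\T}p=0$, so $(x,p)$ is a state. At $\varepsilon=0$,
$$
\beta=\frac{h_2-h_1}{1+h_1+h_2}>\frac14,\qquad W_1=\frac{\beta^2}{4h_1}>\frac1{64h_1}.
$$
For $\ell\ge2$ we have $W_\ell=(\varepsilon\beta\,g^{\T}v_\ell)^2/\|g\|^4$. We can therefore fix $\varepsilon>0$ and $w>0$ such that
\begin{equation}\label{eq:start}
W_1>\frac1{64h_1}+3w,\qquad W_\ell>4w\quad(\ell\ge2).
\end{equation}

Consider $z=(x',y')=(x+p,\,F^{-1}x)$. It has three properties.
\begin{enumerate}
\item[(i)] The line $x'+\bbR\,(Az)_x$ determines a state that satisfies \eqref{eq:start}, and the point $x$ of that state differs from $x'$.
\item[(ii)] $(Az)_{y_\ell}\ne0$ for all $\ell\ge2$.
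\item[(iii)] $y'_\ell\ne(Yx)_\ell$ for all $\ell\ge2$.
\end{enumerate}
Indeed, $(Az)_x=p$, $(Az)_y=GF^{-1}(g+(H-I)p)$, and $y'-Yx=F^{-1}g$. The last two vectors have nonzero components in each $\cV_\ell$, $\ell\ge2$, because $\Pi_\ell g$ and $\Pi_\ell p$ are linearly independent.

These properties are open. Fix a small closed ball $\cU$ around $z$, and a neighborhood $\cal N$ of $A_0$, on which they persist. After shrinking $\cal N$, there is $\nu>0$ such that, for all $A\in{\cal N}$ and all states,
\begin{equation}\label{eq:near}
|\Psi_\ell-W_\ell|<w\quad(\ell\ge1),\qquad
W_\ell\ge w\ \Longrightarrow\ \|(Yu)_\ell\|\ge\nu\|u\|\quad(\ell\ge2).
\end{equation}
For the first claim, Lemma~\ref{lm:cg}(a) bounds $\|x\|\,\|u\|$. So the bracket in \eqref{eq:WI} is uniformly bounded, while $\mu_1-\mu_2\to0$ as $A\to A_0$. For the second claim, Lemma~\ref{lm:cg}(b) bounds $\|\Pi_\ell u\|/\|u\|$ away from zero. At $A_0$ we have $\|(Yu)_\ell\|\ge\sqrt{1-h_\ell}\,\|\Pi_\ell u\|$, and $Y$ and $\Pi_\ell$ depend continuously on $A$.

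\medskip
{\bf Step 3: the tensors.}
Keep $F$ fixed, and replace each zero $s_i$ by a small positive number. This turns $A_0$ into a matrix $A_1\in{\cal N}$ that obeys the same strict Gauss--Seidel bound. Put $\sigma_i=\sigma_0/s_i$, with $\sigma_0>0$ chosen so that $\sum_{i=1}^k\sigma_i^2=1$.

Number the indices of every mode from $0$. For $1\le i\le k$, let $\bi=(i,\ldots,i)$ be a multi-index for modes $2,\ldots,m$. Let $\bi^\ell$ and $\bi^{\ell\ell'}$ be obtained from it by putting $0$ in the indicated modes. Define
$$
B_{0,\bi}=\sigma_i,\qquad B_{0,\bi^{\ell\ell'}}=-\sigma_0\quad(\ell<\ell'),\qquad B_{r,\bi^\ell}=F_{(\ell,i),r}\quad(r\ge1),
$$
and let all other entries be zero. For $m=3$, the middle rule names the same entry for every $i$ and gives it the same value.

Use the chart in which $\cR(P_1)$ is spanned by $\binom1x$, and $\cR(P_\ell)$ by the vectors $e_i+(y_{\ell i}/\sigma_i)e_0$, $1\le i\le k$. Contracting $B$ with these vectors gives a core whose entry at $\bi$ is
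$$
\sigma_i+\frac1{\sigma_i}\Big[\sum_\ell y_{\ell i}(Fx)_{\ell i}-s_i\sum_{\ell<\ell'}y_{\ell i}y_{\ell'i}\Big].
$$
Its other entries are $O(\|z\|^2)$. To second order, orthonormalizing the spanning vectors subtracts $\|x\|^2+\|y\|^2$ from the squared norm of the core. Hence
$$
f=1-z^{\T}A_1z+O(\|z\|^3).
$$
At $z=0$ we have $\Lambda_1=2$ and $\Lambda_\ell=2\diag(\sigma_1^2,\ldots,\sigma_k^2)$ for $\ell\ge2$. So $z=0$ is a regular local maximizer.

The core has no terms of first order in $z$, so each $b_\ell$ vanishes on the chart directions. By \eqref{eq:prox}, $T_\ell$ is then exact minimization of $z^{\T}A_1z$ over mode $\ell$. Lemma~\ref{lm:linear}(c) gives $\varrho<1-\kappa\cos^2\alpha$.

By the implicit function theorem, every tensor near $B$ has a nearby regular local maximizer $P_*$, and $\varrho$ varies continuously. Orthogonal changes of bases close to the identity move $P_*$ to $z=0$, and they do not affect either algorithm. We thus have an open set of tensors for which $\varrho<1-\kappa\cos^2\alpha$ and
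$$
E(z):=f(P_*)-f=z^{\T}Az+O(\|z\|^3),\qquad A\in{\cal N}.
$$
Fix one of them. From now on, implied constants may depend on it, but not on $j$ or on the initial guess.

\medskip
{\bf Step 4: one step of exact accNPDo.}
In the chart, the Riemannian gradient in mode $1$ is a nonzero multiple of $(I+xx^{\T})\nabla_xE$. So \eqref{eq:space} confines $x$ to
\begin{equation}\label{eq:plane}
x^{(j)}+\cR\big(\big[(I+x^{(j)}[x^{(j)}]^{\T})\nabla_xE(z^{(j)}),\ x^{(j)}-x^{(j-1)}\big]\big),
\end{equation}
without the second column for $j=0$. For $\ell\ge2$, the space $\cR(P_\ell)$ is a hyperplane. Hence $y_\ell$ is unconstrained if $\nabla_{y_\ell}E(z^{(j)})\ne0$ or $y_\ell^{(j)}\ne y_\ell^{(j-1)}$.

An inner update replaces $P_\ell$ by the polar factor of the projection of $\scrH_\ell$ onto \eqref{eq:space}. That projection is $P_\ell(P_\ell^{\T}\scrH_\ell)+O(\|z\|)$, uniformly in the subspace, and $P_\ell^{\T}\scrH_\ell$ is uniformly positive definite. So the update moves $z$ by $O(\|z\|)$, and it does not increase $E$.

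If $z^{(j)}$ is small, all inner iterates therefore stay within $O(\|z^{(j)}\|)$ of the origin, in a ball where $E$ is strongly convex. Their accumulation points are stationary for the reduced problem \cite[Theorem~4.1]{lwy}, whose feasible set is affine in the chart. Hence they converge to the unique minimizer of $E$ on that set within the ball. The set contains each single-mode update of $P^{(j)}$, which gains at least $\eta_\ell$. So \eqref{eq:suff} holds with $c=1$.

Let $y(x)=Yx+O(\|x\|^2)$ be the local minimizer of $E(x,\cdot)$, and put
$$
\widehat E(x)=E(x,y(x))=\|x\|_H^2+O(\|x\|^3).
$$
Whenever all $y_\ell$ are unconstrained, $x^{(j+1)}$ minimizes $\widehat E$ locally on \eqref{eq:plane}, and $y^{(j+1)}=y(x^{(j+1)})$.

\medskip
{\bf Step 5: all steps are slow.}
Start from $z^{(0)}=rz$, with $z$ in the interior of $\cU$ and $0<r<r_0$. These points form an open set with the origin in its closure. For small $r_0$, NPDo converges to $P_*$ from each of them. We claim that, for small $r_0$ and every $j\ge1$:
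\begin{enumerate}
\item[(A)] $y^{(j)}=y(x^{(j)})$, and $y_\ell^{(j)}\ne y_\ell^{(j-1)}$ for all $\ell\ge2$;
\item[(B)] $x^{(j-1)}\ne x^{(j)}$, the line through these points misses the origin, and $x^{(j)}$ minimizes $\widehat E$ locally on it;
\item[(C)] the state $(\bar x_j,p_j)$ of that line, with $\|p_j\|=1$, has $W_1>1/(64h_1)$ and $W_\ell>w$ for $\ell\ge2$.
\end{enumerate}
By (ii), all $y_\ell$ are unconstrained in the first step. After division by $r$, that step differs by $O(r)$ from the step for the quadratic form $z^{\T}Az$, uniformly on $\cU$. So (i) and (iii) give the claim for $j=1$, together with the stronger inequalities \eqref{eq:start}.

Suppose the claim holds up to $j$, and let $r_j=\|x^{(j)}\|$. By (B), $p_j^{\T}Hx^{(j)}=O(r_j^2)$, so $\bar x_j=x^{(j)}+O(r_j^2)$. Form $g$, $u$, and $\bar x_j^+$ from $(\bar x_j,p_j)$ by \eqref{eq:step}.

By (A), all $y_\ell$ are unconstrained, and $\nabla_xE(z^{(j)})=2g+O(r_j^2)$. The plane \eqref{eq:plane} thus has a basis within $O(r_j)$ of the orthonormal pair $g/\|g\|$, $p_j$. Comparing its optimality conditions with those in Lemma~\ref{lm:cg}(a), we obtain
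\begin{equation}\label{eq:shadow}
x^{(j+1)}=\bar x_j^++O(r_j^2).
\end{equation}
By Lemma~\ref{lm:cg}(a,b) and $W_1>3$, both $\|\bar x_j^+-\bar x_j\|$ and $\|\bar x_j^+\|$ are at least a constant multiple of $r_j$. So $x^{(j+1)}$ differs from $x^{(j)}$ and from $0$, and (B) holds for $j+1$. By \eqref{eq:near},
$$
y_\ell^{(j+1)}-y_\ell^{(j)}=\big(Y(\bar x_j^+-\bar x_j)\big)_\ell+O(r_j^2)\ne0,
$$
which gives (A) for $j+1$.

Next, $\bar x_{j+1}=\bar x_j^++O(r_j^2)$ and $p_{j+1}=\pm u/\|u\|+O(r_j)$. Each $\Psi_\ell$ is Lipschitz on the compact manifold of normalized states. Lemma~\ref{lm:cg}(c) therefore yields
$$
\Psi_\ell(\bar x_{j+1},p_{j+1})=\Psi_\ell(\bar x_j,p_j)+O(r_j).
$$
By \eqref{eq:shadow} and Lemma~\ref{lm:cg}(a), $\|x^{(j+1)}\|_H^2\le(1-\frac1{2\chi})\|x^{(j)}\|_H^2$. Hence $r_1+\cdots+r_j=O(r)$, and for small $r_0$ the total change in $\Psi_\ell$ is less than $w$. By \eqref{eq:near}, the total change in $W_\ell$ is less than $3w$. Now \eqref{eq:start} gives (C) for $j+1$, which completes the induction.

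The iterates converge geometrically to $P_*$. Finally, (C), \eqref{eq:shadow}, and Lemma~\ref{lm:cg}(b) show that, for all $j\ge1$,
$$
\frac{\delta_{j+1}}{\delta_j}=\frac{\|\bar x_j^+\|_H^2}{\|\bar x_j\|_H^2}+O(r)\ge1-64h_1-O(r)\ge1-100h_1 .
$$
This proves \eqref{eq:goal}, and with it the theorem. \qed

\subsection*{Discussion}
The convergence theorems in \cite{lwy}, and in the companion paper \cite{lwy2} on the Tucker problem, do not compare the rates of the plain and accelerated methods. That alternating tensor iterations linearize to block Gauss--Seidel is well known \cite{usch,zhgo}; Lemma~\ref{lm:linear} is the version needed here.

The closest earlier results concern the loss of acceleration in conjugate gradient methods. Crowder and Wolfe \cite{crwo} and Powell \cite{powe} showed that a wrong first direction can leave conjugate gradients only linearly convergent on a quadratic. Step~2 exploits their phenomenon. Here accNPDo produces the wrong direction itself, arbitrarily close to the maximizer, because its first residual is computed before the other modes are optimized. Knyazev and Lashuk \cite{knla} reduced conjugate gradients to steepest descent by a variable preconditioner. Kuruzov, Dorofeev, and Gasnikov \cite{kdg} showed that a class of subspace methods, including the plane form of conjugate gradients, is not uniformly accelerated. In those two works the accelerated method falls back to the speed of the basic one. In Theorem~\ref{thm:lower} it falls behind by an unbounded factor, whose order is sharp by Theorem~\ref{thm:upper}.

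Several tools are borrowed. Delyon and Delyon \cite{dede} and Badea and Seifert \cite{base} studied products of projections through sector conditions on the numerical range. Bounding a matrix by interpolating with a Blaschke product, as in Lemma~\ref{lm:norm}, follows the approach of Nikolski \cite{niko}. Fractional powers of $I-J$ are a standard source of sectorial examples \cite{dung}. The invariant $\Psi$ is modeled on Uhlenbeck's integrals for the Neumann system \cite{mose}.

The examples have limits. The maximizers are local, and we do not claim that they are global. The slow initial guesses form an open set, which may be small. The factor $\varrho$ is asymptotic, and the iteration matrix is far from normal, so NPDo may have a long transient. We prove no lower bound for restarted variants, or for a fixed relative inner tolerance such as the value $1/8$ suggested in \cite{lwy}. In particular, nothing here conflicts with the speedups observed there on random tensors.

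\section{Conclusion}\label{sec:concl}
At a regular local maximizer, and under the sufficient-increase condition with a fixed constant, the worst-case slowdown of accNPDo relative to NPDo has order $d^{1-2/m}$ for each fixed $m$. For $m\ge3$ this order is attained, with the inner iteration run to convergence, on open sets of real Tucker problems and initial guesses. In this worst-case comparison, the LOCG step therefore guarantees only a constant factor more than the best single-mode polar update. A theorem asserting that accNPDo outperforms NPDo will need further hypotheses or a change in the algorithm.

\begin{thebibliography}{99}
\small
\bibitem{base} C. Badea and D. Seifert, Ritt operators and convergence in the method of alternating projections, {\em J. Approx. Theory}, 205 (2016), 133--148.
\bibitem{crpa} M. Crouzeix and C. Palencia, The numerical range is a $(1+\sqrt2)$-spectral set, {\em SIAM J. Matrix Anal. Appl.}, 38 (2017), 649--655.
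\bibitem{crwo} H. Crowder and P. Wolfe, Linear convergence of the conjugate gradient method, {\em IBM J. Res. Develop.}, 16 (1972), 431--433.
\bibitem{dede} B. Delyon and F. Delyon, Generalization of von Neumann's spectral sets and integral representation of operators, {\em Bull. Soc. Math. France}, 127 (1999), 25--41.
\bibitem{dung} N. Dungey, Subordinated discrete semigroups of operators, {\em Trans. Amer. Math. Soc.}, 363 (2011), 1721--1741.
\bibitem{knla} A. V. Knyazev and I. Lashuk, Steepest descent and conjugate gradient methods with variable preconditioning, {\em SIAM J. Matrix Anal. Appl.}, 29 (2007), 1267--1280.
\bibitem{kdg} I. Kuruzov, I. Dorofeev, and A. Gasnikov, Forgetting matters: when subspace optimization accelerates without the strong convexity parameter, arXiv:2611.00727, 2026.
\bibitem{lwy} R.-C. Li, L. Wang, and M. Yang, An NPDo approach for tensor block-diagonalization, arXiv:2605.12932, 2026.
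\bibitem{lwy2} R.-C. Li, L. Wang, and M. Yang, Convergence analysis of two alternating iterative schemes for Tucker decomposition, arXiv:2605.17793, 2026.
\bibitem{mose} J. Moser, Various aspects of integrable Hamiltonian systems, in {\em Dynamical Systems}, Progr. Math. 8, Birkh\"auser, 1980, 233--289.
\bibitem{niko} N. Nikolski, Condition numbers of large matrices, and analytic capacities, {\em St. Petersburg Math. J.}, 17 (2006), 641--682.
\bibitem{orrh} J. M. Ortega and W. C. Rheinboldt, {\em Iterative Solution of Nonlinear Equations in Several Variables}, Academic Press, 1970.
\bibitem{powe} M. J. D. Powell, Some convergence properties of the conjugate gradient method, {\em Math. Programming}, 11 (1976), 42--49.
\bibitem{scho} I. J. Schoenberg, The finite Fourier series and elementary geometry, {\em Amer. Math. Monthly}, 57 (1950), 390--404.
\bibitem{usch} A. Uschmajew, Local convergence of the alternating least squares algorithm for canonical tensor approximation, {\em SIAM J. Matrix Anal. Appl.}, 33 (2012), 639--652.
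\bibitem{zhgo} T. Zhang and G. H. Golub, Rank-one approximation to high order tensors, {\em SIAM J. Matrix Anal. Appl.}, 23 (2001), 534--550.
\end{thebibliography}
\end{document}
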